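\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Swap}{\mathsf{S}}

\title{Pure State Tomography with Few Full Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown pure state of $k$ qudits of dimension $d$ is to be learned with fidelity $1-\epsilon$ from copies of its $s$-party marginals and as few copies of the full state as possible. For fixed $k$ and $k/2<s<k$ we show that $\Theta(d^{k-s}/\epsilon)$ full copies are necessary and sufficient in the worst case, given $O(d^k/\epsilon)$ copies of the marginals. This improves the bound $O(d^{2(k-s)}/\epsilon)$ implicit in a reduction of Yuen. For $s\le k/2$, one needs either $\Omega(d^k/\epsilon)$ full copies or $\Omega(d^k/\epsilon^2)$ copies of the marginals. The main ingredient is a robust, dimension-free form of the principle that a tripartite pure state can hide only phases from its two-party marginals.
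\end{abstract}

\section{Background}

We study tomography of a pure state $\psi$ in a $k$-party space $\cH=\cH_1\otimes\cdots\otimes\cH_k$ of dimension $D$, when most of the samples have some parties missing. The learner receives $n$ \emph{partial copies} of each of certain marginals of $\psi$, together with $N$ \emph{full copies} of $\psi$. It may measure all of them jointly. For every $\psi$ it must output, with probability at least $2/3$, a description of a state $\sigma$ with $F(\psi,\sigma)\ge1-\epsilon$.\footnote{Throughout, $F(\rho,\sigma)=(\Tr|\sqrt\rho\sqrt\sigma|)^2$, logarithms are natural, $0<\epsilon\le 1/8$, and every party has dimension at least $2$.} How small can $N$ be?

With full copies alone the cost is $\Theta(D/\epsilon)$~\cite{BM}. To prove his lower bound for mixed state tomography, Yuen~\cite{Yuen} gave a pure state algorithm with two stages. It learns the marginal left after discarding an $r$-dimensional register, and then it learns $\psi$ inside the $r^2$-dimensional subspace cut out by the support of the estimate. Pelecanos, Spilecki and Wright~\cite{PSW} later matched his lower bound, and adapted the two-stage algorithm to states of low Schmidt rank. These works count all samples together, but only the second stage needs full copies. With an optimal first stage~\cite{PSW,PSTW}, the algorithm has $n=O(D/\epsilon)$ and $N=O(r^2/\epsilon)$. For three qudits and two-party marginals this is $N=O(d^2/\epsilon)$. We know of no better bound, and of no earlier work that tries to minimize $N$.

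More is known when the marginals are given exactly. Generic pure states are determined by sufficiently large marginals~\cite{LPW,LW,Diosi}. Walck and Lyons~\cite{WL} showed that the only multi-qubit pure states not determined by their $(k-1)$-party marginals are of GHZ type. Feng, Duan and Ying~\cite{FDY} extended this to all dimensions: the remaining freedom lies in the phases of a generalized Schmidt decomposition (see also Riedel~\cite{Riedel}). These results give no control over errors, so they do not bound sample complexity. Recently Yu, Shi, Chiribella and Zhao~\cite{YSCZ} proved that a state determined by its marginals among all states, mixed ones included, is determined robustly. Their error bound is a power law with state-dependent parameters, whereas a worst-case learner needs one bound for all states.

Here we determine the optimal $N$, up to constants, when the marginals cover more than half of the parties. We also show that one half is a threshold.

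\begin{theorem}\label{thm:main}
Let $\cH=(\C^d)^{\otimes k}$ and let all $s$-party marginals be available, where $1\le s<k$. The implied constants below depend only on $k$.
\begin{enumerate}
\item[(a)] If $s>k/2$, then $n=O(d^k/\epsilon)$ and $N=O(d^{k-s}/\epsilon)$ suffice, with running time $\mathrm{poly}(d^k,1/\epsilon)$. Every learner has $N=\Omega(d^{k-s}/\epsilon)$, however large $n$ is.
\item[(b)] If $s\le k/2$, then every learner has $N=\Omega(d^k/\epsilon)$ or $n=\Omega(d^k/\epsilon^2)$.
\end{enumerate}
\end{theorem}

Thus, of the $\Theta(d^3/\epsilon)$ samples needed to learn a pure state of three qudits, only $\Theta(d/\epsilon)$ have to contain all three.

The upper bound rests on a statement about marginals alone. Call nonempty sets $S_1,\dots,S_\ell\subseteq[k]$ an \emph{odd cycle} if $\ell\ge3$ is odd and $S_j\cap S_{j+1}=\emptyset$ for all $j$, with indices taken modulo $\ell$. The basic example is three disjoint sets. We write $\cH_S$ for the space of the parties in $S$, and $\Tr_S$ for the partial trace that discards them.

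\begin{theorem}\label{thm:geom}
Let $S_1,\dots,S_\ell$ be an odd cycle, let $r=\dim\cH_{S_1}$, and let $0<\eta\le1$. For every pure state $\psi\in\cH$ there is a subspace $W\subseteq\cH$ of dimension at most $(1+\eta)r$ with the following property. For every $\delta\geq 0$ and every pure state $\varphi\in\cH$,
\[
F\big(\Tr_{S_j}\proj\varphi,\ \Tr_{S_j}\proj\psi\big)\ge1-\delta\ \text{ for all }j
\quad\Longrightarrow\quad
\dist(\varphi,W)^2\le\frac{300\,\ell^2}{\eta^2}\,\delta~.
\]
\end{theorem}

There is no genericity or spectral assumption, and the constant does not depend on $\psi$ or on any dimension. The states $r^{-1/2}\sum_a e^{\iu\theta_a}\ket{aaa}$ show that dimension $r$ can be necessary. Two disjoint sets would not be enough, because the maximally entangled states on $\C^r\otimes\C^r$ have the same marginals and span $r^2$ dimensions.

\section{The argument}

We keep the two-stage plan of~\cite{Yuen}: partial copies locate a small subspace, and full copies locate $\psi$ within it. For both stages we use the following results of Pelecanos, Spilecki, Tang and Wright~\cite[Theorems 1.2 and 1.3]{PSTW}. Given $O((uv+\log(1/\beta))/\epsilon)$ copies of a state of dimension $u$ and rank at most $v$, one can output a state of rank at most $v$ that has fidelity at least $1-\epsilon$ with it, except with probability $\beta$. The running time is polynomial in the number of copies.

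The small subspace comes from the next proposition, which we prove after analyzing the algorithm. Until we reach the lower bounds, $S_1,\dots,S_\ell$ is an odd cycle and $r=\dim\cH_{S_1}$. An operator \emph{on $S$} is an operator on $\cH_S$, extended by the identity when it acts on $\cH$.

\begin{proposition}\label{prop:key}
For every unit vector $\psi\in\cH$ and $0<\eta\le1$ there is a subspace $W$ of dimension at most $(1+\eta)r$ such that, for all operators $A_j$ on $S_j$,
\begin{equation}\label{eq:key}
\dist(A_1\psi,W)^2\le\frac{32\ell}{\eta^2}\sum_{j=1}^\ell\Big(\|(A_j-A_{j+1})\psi\|^2+\ip{\psi}{(A_jA_j^\dagger-A_j^\dagger A_j)\psi}\Big)~.
\end{equation}
\end{proposition}

Theorem~\ref{thm:geom} follows quickly. Uhlmann's theorem gives unitaries $U_j$ on $S_j$ with $\|\varphi-U_j\psi\|^2\le2\delta$, and hence $\|(U_j-U_{j+1})\psi\|^2\le8\delta$. For $A_j=U_j$ the second term in each summand of~\eqref{eq:key} vanishes. Therefore $\dist(\varphi,W)\le(\sqrt2+16\ell/\eta)\sqrt\delta\le17\ell\sqrt\delta/\eta$.

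\paragraph{The algorithm.}
We show that $O(\ell^2D/\epsilon)$ copies of each marginal $\rho_j=\Tr_{S_j}\proj\psi$ and $O(r/\epsilon)$ full copies suffice, with absolute constants. By passing to a shorter odd cycle we may assume that the $S_j$ are distinct, so that $\ell\le2^k\le D$. Set $\delta=\epsilon/(2\cdot10^4\ell^2)$.
\begin{enumerate}
\item Learn each $\rho_j$ with fidelity $1-\delta$ and failure probability $1/(100\ell)$, using the rank bound $\min\{\dim\cH_{S_j},D/\dim\cH_{S_j}\}$. Compute a purification $\psi_j\in\cH$ of each estimate.

\item Find an operator $0\preceq M\preceq I$ on $\cH$ and Hermitian matrices $Y_j,Z_j$ on $\cH_{S_j}$ satisfying
\[
\Tr\,M\le2r,\qquad\sum_j\Tr(Y_j+Z_j)\le770\ell^2\delta,\qquad\|Y_j\|,\|Z_j\|\le100\ell,
\]
and such that, for all operators $B_j$ on $S_j$,
\begin{equation}\label{eq:sdp}
\ip{B_1\psi_1}{(I-M)B_1\psi_1}\le192\ell\sum_j\|B_j\psi_j-B_{j+1}\psi_{j+1}\|^2+\sum_j\Tr\big(Y_jB_j^\dagger B_j+Z_jB_jB_j^\dagger\big)~.
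\end{equation}
The traces involving $Y_j,Z_j$ are taken over $\cH_{S_j}$.

\item Let $\Pi$ be the spectral projector of $M$ for the interval $[1/2,1]$. Its rank is at most $4r$.

\item Measure $O(r/\epsilon)$ full copies with $\{\Pi,I-\Pi\}$. On the copies that give outcome $\Pi$, run pure state tomography with fidelity $1-\epsilon/2$ inside the range of $\Pi$. Output the resulting vector $\varphi$.
\end{enumerate}
Condition~\eqref{eq:sdp} says that a Hermitian form in the entries of $B_1,\dots,B_\ell$ is positive semidefinite. This form depends affinely on $M,Y_j,Z_j$, so Step 2 is a semidefinite program of size $\mathrm{poly}(D)$ with bounded variables. The matrices $Y_j,Z_j$ act as multipliers for the constraints $B_j^\dagger B_j=B_jB_j^\dagger=I$; the same two constraints define the relaxation of unitarity used by Naor, Regev and Vidick~\cite{NRV}.

Suppose that Step 1 succeeds. By Uhlmann's theorem there are unitaries $U_j$ on $S_j$, unknown to the algorithm, with
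\[
U_j\psi_j=\psi+e_j,\qquad\|e_j\|^2\le2\delta~.
\]

We first check that Step 2 has a solution. Let $M$ project onto the subspace $W$ given by Proposition~\ref{prop:key} for the true state $\psi$ and $\eta=1$. Given $B_j$, put $A_j=B_jU_j^\dagger$, so that $B_j\psi_j=A_j\psi+A_je_j$. The left side of~\eqref{eq:sdp} is at most $2\,\dist(A_1\psi,W)^2+2\|A_1e_1\|^2$. Also
\[
\|(A_j-A_{j+1})\psi\|^2\le3\big(\|B_j\psi_j-B_{j+1}\psi_{j+1}\|^2+\|A_je_j\|^2+\|A_{j+1}e_{j+1}\|^2\big)~.
\]
By~\eqref{eq:key}, the left side of~\eqref{eq:sdp} is therefore at most
\[
192\ell\sum_j\|B_j\psi_j-B_{j+1}\psi_{j+1}\|^2+\sum_j\Big(385\ell\,\|A_je_j\|^2+64\ell\,\ip{\psi}{(A_jA_j^\dagger-A_j^\dagger A_j)\psi}\Big)~.
\]
Let $E_j$ and $\tau_j$ be the reductions of $\proj{e_j}$ and $\proj\psi$ to $\cH_{S_j}$. The last expression is the right side of~\eqref{eq:sdp} for
\[
Y_j=U_j^\dagger(385\ell E_j-64\ell\tau_j)U_j,\qquad Z_j=64\ell\tau_j~.
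\]
Since $\Tr\,E_j\le2\delta$, these matrices also satisfy the trace and norm constraints.

Now take any solution of Step 2 and substitute $B_j=U_j$ in~\eqref{eq:sdp}. This gives
\[
\|(I-M)^{1/2}(\psi+e_1)\|^2\le192\ell\cdot8\ell\delta+770\ell^2\delta=2306\ell^2\delta~,
\]
so $\ip\psi{(I-M)\psi}\le4612\ell^2\delta+4\delta<5000\ell^2\delta$. The slack in the last inequality lets us solve the program only to additive accuracy $\delta/\mathrm{poly}(D)$, which takes polynomial time. Since $I-\Pi\preceq2(I-M)$, we obtain $\|\Pi\psi\|^2\ge1-\epsilon/2$.

With probability at least $0.98$, Step 4 then keeps enough copies of $\widetilde\psi=\Pi\psi/\|\Pi\psi\|$ and learns that state successfully. As $\varphi$ lies in the range of $\Pi$,
\[
|\ip\varphi\psi|^2=|\ip\varphi{\widetilde\psi}|^2\,\|\Pi\psi\|^2\ge(1-\epsilon/2)^2\ge1-\epsilon~.
\]
Every step runs in time $\mathrm{poly}(D,1/\epsilon)$.

For the upper bound in Theorem~\ref{thm:main}(a) it remains to find an odd cycle of sets of size $t=k-s<k/2$. We use the standard odd cycle of the Kneser graph. Let
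\[
h=\lceil t/(k-2t)\rceil,\qquad\ell=2h+1,\qquad x_j=\lfloor jhk/\ell\rfloor,\qquad S_j=\{x_j+1,\dots,x_j+t\}\bmod k~.
\]
Since $t\le hk/\ell\le k-t$, each difference $x_{j+1}-x_j$ lies in $[t,k-t]$, so consecutive sets are disjoint. Also $S_{j+\ell}=S_j$, and $\ell\le k$. If $s\ge0.51k$ then $\ell\le51$, so in that range the constants in the upper bound do not depend on $k$.

\paragraph{Proof of Proposition~\ref{prop:key}.}
Suppose that two observables on $S_j$ can be replaced, in their action on $\psi$, by observables on $S_{j+1}$. Then their product can be replaced too, with the order of the factors reversed. Going around an odd cycle forces the two observables to commute on $\psi$. For three parties this idea is well known: it makes the centroid of a tensor commutative~\cite{JLP}, and an approximate version for bounded operators is used in three-prover games~\cite{KKMTV}.

We need to turn approximate commutation into a bound on dimension, for observables whose operator norms are not controlled. To do so we normalize a whole family of observables at once, by a polar decomposition. The next lemma, a form of the extremal property of the operator geometric mean~\cite{PW}, shows that the normalizing factors of disjoint sets nearly agree on $\psi$.

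\begin{lemma}\label{lem:mod}
Let $H_1,\dots,H_m$ be Hermitian operators on $S$, and let $K_1,\dots,K_m$ be Hermitian operators on a set disjoint from $S$. Put $P=(\sum_iH_i^2)^{1/2}$ and $Q=(\sum_iK_i^2)^{1/2}$. Then $\|(P-Q)\psi\|^2\le\sum_i\|(H_i-K_i)\psi\|^2$.
\end{lemma}

\begin{proof}
After expanding both sides, it suffices to show that the Hermitian operator $X=\sum_iH_iK_i$ satisfies $X\preceq PQ$. For $\mu>0$ put $P_\mu=P+\mu I$ and $Q_\mu=Q+\mu I$; these commute. Cauchy--Schwarz gives $|\ip u{Xv}|\le\|Pu\|\|Qv\|\le\|P_\mu u\|\|Q_\mu v\|$, so $\|P_\mu^{-1}XQ_\mu^{-1}\|\le1$. Conjugating this contraction by $P_\mu^{1/2}Q_\mu^{-1/2}$ gives the Hermitian operator $(P_\mu Q_\mu)^{-1/2}X(P_\mu Q_\mu)^{-1/2}$, whose eigenvalues are therefore at most $1$. Hence $X\preceq P_\mu Q_\mu$. Let $\mu\to0$.
\end{proof}

\emph{The subspace.} Regard $\cH$ as a real space with inner product $\mathrm{Re}\ip\cdot\cdot$, and consider its real subspaces
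\[
R_j=\{H\psi: H\text{ Hermitian on }S_j\}~.
\]
For $w\in R_1$, let $\mathcal E(w)$ be the minimum of $\sum_{j=1}^\ell\|w_j-w_{j+1}\|^2$ over $w_j\in R_j$ with $w_1=w$. This is a least squares problem. So minimizers $w_j=L_jw$ can be chosen real-linear in $w$, and $\mathcal E$ is a positive semidefinite quadratic form on $R_1$.

Put $\gamma=\eta/4$. Let $W_\R$ be the real span of the eigenvectors of $\mathcal E$ with eigenvalue at most $\gamma^2/\ell$, and let $W$ be its complex span. Note that $\psi\in W_\R$, since $\mathcal E(\psi)=0$. For Hermitian $H_j$ on $S_j$ we have
\begin{equation}\label{eq:herm}
\dist(H_1\psi,W)^2\le\frac{\ell}{\gamma^2}\,\mathcal E(H_1\psi)\le\frac{16\ell}{\eta^2}\sum_j\|(H_j-H_{j+1})\psi\|^2~.
\end{equation}
For general operators write $A_j=H_j+\iu K_j$ with $H_j,K_j$ Hermitian, and set $\Delta_j=A_j-A_{j+1}$. Applying~\eqref{eq:herm} to both parts and using the parallelogram law gives
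\[
\dist(A_1\psi,W)^2\le2\,\dist(H_1\psi,W)^2+2\,\dist(K_1\psi,W)^2\le\frac{16\ell}{\eta^2}\sum_j\big(\|\Delta_j\psi\|^2+\|\Delta_j^\dagger\psi\|^2\big)~.
\]
Operators on $S_j$ commute with operators on $S_{j+1}$, so
\[
\|\Delta_j^\dagger\psi\|^2=\|\Delta_j\psi\|^2+\ip\psi{[A_j,A_j^\dagger]\psi}+\ip\psi{[A_{j+1},A_{j+1}^\dagger]\psi}~.
\]
This proves~\eqref{eq:key}. It remains to show that $m=\dim_\R W_\R$ is at most $(1+\eta)r$.

\emph{A nearly symmetric tensor.} Let $w_1,\dots,w_m$ now denote a real orthonormal basis of $W_\R$. Choose Hermitian operators $H_{j,i}$ on $S_j$ with $H_{j,i}\psi=L_jw_i$; in particular $H_{1,i}\psi=w_i$. Define $\kappa_j\ge0$ by $\kappa_j^2=\sum_i\|(H_{j,i}-H_{j+1,i})\psi\|^2$. Then $\sum_j\kappa_j^2=\sum_i\mathcal E(w_i)\le\gamma^2m/\ell$, so
\[
\sum_j\kappa_j\le\gamma\sqrt m~.
\]
Take the polar decomposition of the map $\sum_i\ket i\otimes H_{j,i}$ from $\cH_{S_j}$ to $\C^m\otimes\cH_{S_j}$, and extend the partial isometry to an isometry. This gives operators on $S_j$ with
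\[
H_{j,i}=V_{j,i}P_j,\qquad P_j=\Big(\sum_iH_{j,i}^2\Big)^{1/2},\qquad\sum_iV_{j,i}^\dagger V_{j,i}=I~.
\]
We write a vector in $\C^m\otimes\C^m\otimes\cH$ as an array indexed by $(i,i')$, and let $\Swap$ exchange the two indices. Define $\xi_j=(V_{j,i}H_{j,i'}\psi)_{i,i'}$. Then $\|\xi_1\|^2=m$, and
\begin{align*}
\xi_j&\approx(V_{j,i}H_{j+1,i'}\psi)_{i,i'}=(V_{j,i}V_{j+1,i'}P_{j+1}\psi)_{i,i'}\\
&\approx(V_{j,i}V_{j+1,i'}P_j\psi)_{i,i'}=(V_{j+1,i'}H_{j,i}\psi)_{i,i'}\\
&\approx(V_{j+1,i'}H_{j+1,i}\psi)_{i,i'}=\Swap\xi_{j+1}~.
\end{align*}
Each $\approx$ stands for an error of norm at most $\kappa_j$. The first and third use the definition of $\kappa_j$, the second uses Lemma~\ref{lem:mod}, and all three use that the $V$'s form isometries.

Chain these estimates around the cycle. Since $\ell$ is odd we have $\Swap^\ell=\Swap$, and so $\|\xi_1-\Swap\xi_1\|\le3\gamma\sqrt m$. Equivalently,
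\begin{equation}\label{eq:low}
\ip{\xi_1}{\Swap\xi_1}\ge\big(1-\tfrac92\gamma^2\big)m~.
\end{equation}

\emph{An upper bound on the same quantity.} Abbreviate $V_i=V_{1,i}$. Expand $w_i=\sum_{c=1}^r\ket c\otimes w_{i,c}$ in an orthonormal basis of $\cH_{S_1}$, and put $y_{abc}=\sum_i\overline{(V_i)_{ab}}\,w_{i,c}$ for $a,b,c\in[r]$. Let $G$ be the complex Gram matrix of $w_1,\dots,w_m$. By Cauchy--Schwarz,
\begin{align}
\ip{\xi_1}{\Swap\xi_1}&=\sum_{i,i'}\ip{V_iw_{i'}}{V_{i'}w_i}=\sum_{a,b,c}\ip{y_{acb}}{y_{abc}}\le\sum_{a,b,c}\|y_{abc}\|^2\notag\\
&=\sum_{a,b}\Big\|\sum_i\overline{(V_i)_{ab}}\,w_i\Big\|^2\le\|G\|\sum_i\Tr(V_i^\dagger V_i)=\|G\|\,r~.\label{eq:up}
\end{align}
The real part of $G$ is the identity. For $u,w\in W_\R$ the number $\ip u{L_2w}$ is real, because it is the expectation in $\psi$ of a product of commuting Hermitian operators. Hence
\[
|\mathrm{Im}\ip uw|\le\|u\|\,\|w-L_2w\|\le\|u\|\sqrt{\mathcal E(w)}\le\gamma\|u\|\|w\|~,
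\]
and so $\|G\|\le1+\gamma$. Comparing~\eqref{eq:low} with~\eqref{eq:up} gives
\[
\dim_\C W\le m\le\frac{1+\eta/4}{1-9\eta^2/32}\,r\le(1+\eta)r~,
\]
which completes the proof of the proposition.

\paragraph{The lower bounds.}
Both lower bounds use Holevo's theorem, in the manner of Haah et al.~\cite{Haah}, on a hypercube of states. Given orthonormal vectors $\psi_0,u_1,\dots,u_m$ with $m\ge1$, define for $z\in\{\pm1\}^m$
\[
\psi_z=\sqrt{1-\theta^2}\,\psi_0+\theta v_z,\qquad v_z=\frac1{\sqrt m}\sum_iz_iu_i,\qquad\theta=2\sqrt\epsilon~.
\]
Let $z$ be uniformly random, and let $\chi$ be the Holevo information about $z$ in all the partial copies together.

\begin{lemma}\label{lem:cube}
If $\chi\le m/600$, then a learner needs $N=\Omega(m/\epsilon)$, with an absolute constant.
\end{lemma}

\begin{proof}
Given the output $\sigma$, choose $\hat z$ to maximize $\ip{\psi_{\hat z}}{\sigma\psi_{\hat z}}$. Let $h$ be the Hamming distance between $z$ and $\hat z$. If the learner succeeds, then
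\[
2-2\epsilon\le\big\|\proj{\psi_z}+\proj{\psi_{\hat z}}\big\|=1+|\ip{\psi_z}{\psi_{\hat z}}|=2-2\theta^2h/m~,
\]
so $h\le m/4$. If $z$ and $\hat z$ were independent, this event would have probability $p\le\min\{1/2,e^{-m/8}\}$. By data processing, $I(z:\hat z)$ is at least the relative entropy of a coin of bias $2/3$ with respect to a coin of bias $p$. This is at least $\max\{1/18,\ m/12-\log2\}\ge m/300$.

On the other hand, $\psi_z^{\otimes N}$ lies in a symmetric subspace with an orthonormal basis indexed by the occupation numbers of $u_1,\dots,u_m$. Each occupation number has mean $\theta^2N/m$. A nonnegative integer variable of mean $x$ has entropy at most $g(x)=(1+x)\log(1+x)-x\log x$. So the average of $\proj{\psi_z}^{\otimes N}$ has entropy at most $m\,g(\theta^2N/m)$. Given $z$, the full and partial copies are in a product state, so their Holevo information is subadditive. Hence
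\[
m/300\le m\,g(4\epsilon N/m)+\chi~.
\]
Since $g(x)\to0$ as $x\to0$, the lemma follows.
\end{proof}

For Theorem~\ref{thm:main}(a), let $t=k-s$. Take a code $\{x_1,x_1',\dots,x_m,x_m'\}\subseteq[d]^k$ of $2m$ words, any two of which agree in fewer than $t$ positions. Let $\psi_0$ be the uniform superposition of the codewords, and let $u_i=\iu(\ket{x_i}-\ket{x_i'})/\sqrt2$. In $\psi_z$ every codeword has an amplitude of modulus $(2m)^{-1/2}$. Discarding any $t$ parties removes all off-diagonal terms. So the $s$-party marginals do not depend on $z$, and $\chi=0$.

If $d\ge2k$, choose a power of two $q\in(d/2,d]$ and use the Reed--Solomon code of length $k$ and dimension $t$ over $\mathbb F_q$. It has $q^t\ge(d/2)^t$ words. If $d<2k$, use two constant words. In both cases $m=\Omega(d^t)$ with a constant depending only on $k$, and Lemma~\ref{lem:cube} gives $N=\Omega(d^t/\epsilon)$.

For Theorem~\ref{thm:main}(b), we construct a state at which a constant fraction of all directions are invisible, to first order, in every marginal. The two-word code settles the case $d<4k^2$, so assume $d\ge4k^2$. We may also assume $s=\lfloor k/2\rfloor$, since smaller marginals can be made from larger ones at the cost of a factor $2^k$ in $n$. Put $t=k-s\ge s$ and $b=\binom kt$. Choose a power of two $q$ with $q^2\in(d/4,d]$, so that $q\ge k$.

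Let $\alpha\in(\C^q)^{\otimes k}$ be the uniform superposition over the Reed--Solomon code of length $k$ and dimension $s$ over $\mathbb F_q$. Any $s$ coordinates of a random codeword are uniform, and the other $t$ coordinates determine the codeword. So every $s$-party marginal of $\alpha$ is maximally mixed. The code is $\mathbb F_2$-linear, so $\alpha$ is a stabilizer state of $k\log_2q$ qubits. Its Pauli translates therefore provide an orthonormal basis $\{f_x\}$ of $(\C^q)^{\otimes k}$ containing $\alpha$, such that every Pauli operator sends $\alpha$ to some $f_x$ times a power of $\iu$.

Let $S$ be a set of $t$ parties. The marginal of $\alpha$ outside $S$ has full rank, so the vectors $P\alpha$, with $P$ a Pauli operator on $S$, span the whole space. Hence for each $x$ we can write
\[
f_x=c_S(x)\,P_{S,x}\,\alpha,\qquad c_S(x)\in\{\pm1,\pm\iu\},
\]
where $P_{S,x}$ is a Hermitian Pauli operator on $S$. Call $(c_S(x)^2)_S\in\{\pm1\}^b$ the \emph{type} of $x$. By Cauchy--Schwarz, at least $2^{-b}q^{2k}$ ordered pairs $(x,x')$ have equal types. For such a pair, $c_S(x)c_S(x')=\pm1$ for every $S$.

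Let $\psi_0=\alpha\otimes\alpha$, regarded as a state of $k$ parties of dimension $q^2\le d$. Let $u_1,\dots,u_m$ be the vectors $\iu f_x\otimes f_{x'}$ for pairs of equal type, leaving out $\iu\psi_0$. There are at least two such pairs, so $m\ge2^{-b-1}q^{2k}=\Omega(d^k)$. For every $S$ of size $t$, each $u_i$ equals $\iu P\psi_0$ for some Hermitian unitary $P$ on $S$. Thus $v_z=\iu H\psi_0$ for some Hermitian $H$ on $S$. The cross terms in $\proj{\psi_z}$ form a multiple of $[H,\proj{\psi_0}]$, which vanishes under $\Tr_S$. Writing $D'=q^{2s}$, we get
\[
\rho_z:=\Tr_S\proj{\psi_z}=(1-\theta^2)\frac I{D'}+\theta^2\nu_z,\qquad\nu_z=\Tr_S\proj{v_z}~.
\]

View $u_i$ as a matrix $X_i$ with $D'$ rows, indexed by the parties outside $S$. Then $X_iX_i^\dagger=I/D'$, so $|\Tr(X_{i_1}X_{i_2}^\dagger X_{i_3}X_{i_4}^\dagger)|\le1/D'$ for all indices. At most $3m^2$ quadruples of indices have $\mathbb E\,z_{i_1}z_{i_2}z_{i_3}z_{i_4}\ne0$. Hence $\mathbb E\,\Tr\,\nu_z^2\le3/D'$. Since von Neumann entropy is at least $-\log\Tr\,\rho^2$, the Holevo information in one copy of $\rho_z$ is at most
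\[
\mathbb E\log\big(D'\,\Tr\,\rho_z^2\big)=\mathbb E\log\big(1-\theta^4+\theta^4D'\,\Tr\,\nu_z^2\big)\le3\theta^4=48\epsilon^2~.
\]
By subadditivity, $\chi\le48bn\epsilon^2$. If $\chi>m/600$ then $n=\Omega(d^k/\epsilon^2)$. Otherwise Lemma~\ref{lem:cube} gives $N=\Omega(d^k/\epsilon)$. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

For a fixed number $k$ of qudits and marginals on $s>k/2$ of them, the optimal number of full copies is $\Theta(d^{k-s}/\epsilon)$. It can be attained in time polynomial in $d^k$ and $1/\epsilon$, with no increase in the order of the total number of samples. The exact results of~\cite{WL,FDY} diagonalize the Uhlmann unitaries. Our proof bounds the dimension directly, which is why it needs no spectral gap.

Three questions remain: (a) whether the alternative $n=\Omega(d^k/\epsilon^2)$ in Theorem~\ref{thm:main}(b) can be removed when $s=k/2$ and $k\ge4$, (b) what the optimal $N$ is when $d$ is fixed and $k$ grows, and (c) what happens for mixed states of low rank.

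For the last question there is an obstacle: Theorem~\ref{thm:geom} fails if $\varphi$ is replaced by a state of rank two. Give each of three parties an orthonormal basis consisting of vectors $\ket a$ and $\ket{\overline{ab}}$ for $a,b\in[q]$, so that $d=q+q^2$, and let
\[
\psi\ \propto\ \sum_{a,b}\Big(\ket{\overline{ab}}\ket a\ket b+\ket b\ket{\overline{ab}}\ket a+\ket a\ket b\ket{\overline{ab}}\Big)~.
\]
The support of each two-party marginal contains $\C^q\otimes\C^q$. So for any unit vector $\varphi\in(\C^q)^{\otimes3}$, the marginals of $(1-p)\proj\psi+p\proj\varphi$ have infidelity $O_q(p^2)$ with those of $\psi$. If these mixtures have weight $O_q(p^2)$ outside a fixed subspace as $p\to0$, that subspace must contain $(\C^q)^{\otimes3}$, which has dimension $\Theta(d^{3/2})$. The same example shows that applying the support projection of~\cite{Yuen} to all three marginals would not bring the dimension down to $O(d)$, even for pure states.

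\end{document}
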